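\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\EE}{\mathcal{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\av}[1]{\|#1\|_{\mathrm{av}}}
\DeclareMathOperator{\St}{St}
\DeclareMathOperator{\Od}{O}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\sym}{sym}
\DeclareMathOperator{\BDG}{BDG}
\DeclareMathOperator{\blkdiag}{blkdiag}

\title{\bf A Sharp Weak-Recovery Threshold for Randomly Initialized Gradient Flow in Low-rank Synchronization}
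\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Orthogonal group synchronization is often solved by a local method on a rank-$p$ Burer--Monteiro factorization. Ling proved that the landscape is benign when the dual certificate is well conditioned, and found a spurious second-order critical point at condition number $2p/(d+1)$. One such point does not exclude a much better guarantee for random starts. We show that there is no such guarantee. For all fixed $p>d\ge1$ and $\kappa>2p/(d+1)$, we construct instances with $n$ nodes, a tight semidefinite relaxation and condition number $\kappa$, on which randomly initialized gradient flow converges, with probability $1-e^{-\Omega(n)}$, to a local minimizer orthogonal to the solution. Small-step projected gradient descent and the generalized power method also stay nearly orthogonal to the solution forever. The failure survives perturbations of the data of small constant operator norm (keeping the data positive semidefinite for the power method). Below $2p/(d+1)$, every second-order critical point has overlap bounded away from zero. Thus $2p/(d+1)$ is the exact worst-case threshold for gradient flow to achieve nontrivial overlap. For fixed $d$ and $p\ge\max\{160,2d+2\}$, at condition number $(1+\eps)2p/(d+1)$, the flow already fails with probability close to one on $O(p)$ nodes, and on an open set of data matrices with $O(p^2)$ nodes. Both orders are optimal.
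\end{abstract}

\section{Preliminaries}

In orthogonal group synchronization one observes $d\times d$ matrices
\[
A_{ij}\approx O_iO_j^\top,\qquad 1\le i,j\le n,
\]
possibly with weights, and estimates $O_1,\dots,O_n\in\Od(d)$. The case $d=1$ is $\mathbb Z_2$-synchronization. Larger $d$ occurs in rotation averaging and in the alignment of point clouds.

\paragraph{Least squares and its relaxation:}
Let $A\in\RR^{nd\times nd}$ be the symmetric matrix with blocks $A_{ij}$. The least squares estimator $Z\in\Od(d)^{\otimes n}\subset\RR^{nd\times d}$ minimizes $-\ip{A}{ZZ^\top}$. The semidefinite relaxation replaces $ZZ^\top$ by a positive semidefinite matrix with identity diagonal blocks. Its unique solution is $ZZ^\top$ if
\begin{equation}\label{eq:cert}
L:=\BDG(AZZ^\top)-A\succeq0,\qquad LZ=0,\qquad\lambda_{d+1}(L)>0,
\end{equation}
where $\BDG$ keeps the symmetrized diagonal blocks and $\lambda_{d+1}$ is the $(d+1)$-th smallest eigenvalue. We call a matrix $A$ satisfying \eqref{eq:cert} an \emph{instance}, and $\lambda_{\max}(L)/\lambda_{d+1}(L)$ its \emph{condition number}. After a blockwise change of basis we may assume $Z_i=I_d$ for all $i$.

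\paragraph{Low-rank factorization and local methods:}
For $p>d$, the Burer--Monteiro factorization \cite{BM03} is
\begin{equation}\label{eq:bm}
\min_{S\in\St(p,d)^{\otimes n}}-\ip{A}{SS^\top},\qquad \St(p,d)=\{X\in\RR^{d\times p}:XX^\top=I_d\}.
\end{equation}
The tangent projection at $X$ is $\Pi_XY=Y-\sym(YX^\top)X$. Let $\PP(Y)$ be a nearest point to $Y$ in $\St(p,d)$; it equals $(YY^\top)^{-1/2}Y$ if $Y$ has full rank. Both maps act blockwise. We study gradient flow, projected gradient descent and the generalized power method:
\[
\text{(GF)}\ \ \dot S=\Pi_S(AS),\qquad
\text{(PG)}\ \ S\mapsto\PP(S+\eta AS),\qquad
\text{(GPM)}\ \ S\mapsto\PP(AS).
\]
A \emph{random start} has independent Haar distributed blocks. We measure success by the \emph{overlap}
\[
\omega(S)=\frac{\|Z^\top S\|_F^2}{n^2d}\in[0,1].
\]
Exact recovery means $\omega=1$. Weak recovery means that $\omega$ is bounded away from zero.

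\paragraph{Landscape guarantees:}
The landscape of \eqref{eq:bm} is \emph{benign} if every second-order critical point is a global minimizer. In that case (GF) succeeds from almost every start. Ling \cite{L25} showed that a small condition number implies benignness. For $d=1$, Rakoto Endor and Waldspurger \cite{EW24} obtained the sharp bound $p$, and McRae \cite{M25} allowed a diagonal preconditioner. For general $d$, Ling \cite{L26} proved benignness below an explicit number $\alpha_G(p,d)$. He also constructed a spurious second-order critical point, a ``twisted state'', at condition number
\[
\alpha_*=\alpha_*(p,d):=\frac{2p}{d+1},
\]
and conjectured that $\alpha_*$ is the threshold for benignness.

\paragraph{Counterexamples and their basins:}
The examples in \cite{EW24,M25,L26} show that bad points exist. So do the strict local optima built from frames in \cite{Fr26}, the open sets of bad cost matrices of Waldspurger and Waters \cite{WW20}, and the local minimizers of rank up to $n/2$ of O'Carroll, Srinivas and Vijayaraghavan \cite{OSV22}. These theorems do not say that a typical run finds a bad point. That is a question about the volume of basins, as raised for oscillator networks in \cite{WSG06}. Random starts can succeed by a mechanism other than benignness: Zhang and Cui \cite{ZC26} prove directly that (GPM) succeeds for $p=d=3$ under sufficiently small Gaussian noise. This suggests the following question.
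\begin{center}
\emph{Can the condition number bound be pushed past $2p/(d+1)$\\ if we only ask that a random start succeed?}
\end{center}

We now summarize our contributions. The answer is no for every $p>d$, even if one asks only for weak recovery and allows subexponentially many restarts. For weak recovery by (GF), the number $\alpha_*$ is exactly the threshold. For large $p$ we also find the smallest order of $n$ at which such examples exist, both for single instances and for open sets of data.

The main construction splits the nodes into batches of bounded size. Each batch on its own has a \emph{benign} landscape, whose global minimizers are twisted states. A local method nearly solves most batches in bounded time, while the overlap is still of order $1/n$. The solved batches then form an energy barrier against the true signal when $\kappa>\alpha_*$.

\section{Main results}

We write $|Y|$ for the Frobenius norm, $\|Y\|$ for the operator norm, and $\sym(Y)=(Y+Y^\top)/2$. For a list of $N$ blocks, $\av{Y}^2=N^{-1}\sum_i|Y_i|^2$. Throughout, $p>d\ge 1$ and
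\[
\mu=\frac1{\alpha_*}=\frac{d+1}{2p},\qquad \chi=1-\mu,\qquad x=1-\frac1\kappa,\qquad M=M(S)=\frac1n\sum_iS_i .
\]
Thus $\omega=|M|^2/d$, and $\kappa>\alpha_*$ is equivalent to $x>\chi$.

\begin{theorem}[\bf Failure from a random start]\label{thm:main}
Fix $p>d\ge1$ and $\kappa>\alpha_*$. Let $A$ be the batch instance of Example~\ref{ex:batch}. It is defined for all multiples $n$ of a fixed integer, has $\|A\|=1$, and has condition number $\kappa$. Consider {\rm(GF)}, {\rm(PG)} with a fixed step $0<\eta\le\eta_0(p,d)$, or {\rm(GPM)}, from a random start. The constants below do not depend on $n$.
\begin{enumerate}
\item[(a)] For every $\delta>0$ there are $\varrho,c,C>0$ such that the following holds with probability at least $1-Ce^{-cn}$. For every symmetric $\widetilde A$ with $\|\widetilde A-A\|\le\varrho$, and with $\widetilde A\succeq0$ in the case of {\rm(GPM)}, the run on $\widetilde A$ satisfies
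\[
\omega(S(t))\le\delta\qquad\text{for all }t\ge0 .
\]
\item[(b)] There are $c,C>0$ such that, with probability at least $1-Ce^{-cn}$, the run of {\rm(GF)} or {\rm(PG)} on $A$ converges to a spurious local minimizer with $Z^\top S=0$.
\end{enumerate}
\end{theorem}

Proposition~\ref{prop:trap} extends part (a) to a general class of descent methods. The matching bound comes from the test directions behind \cite[Theorem 2.9(a)], by keeping track of the overlap.

\begin{proposition}\label{prop:overlap}
For an instance with condition number at most $\kappa$, every second-order critical point of \eqref{eq:bm} satisfies $\omega(S)\ge1-\kappa/\alpha_*$.
\end{proposition}

Gradient flow converges to a second-order critical point almost surely (Lemma~\ref{lem:conv}), so the two results combine as follows.

\begin{corollary}[\bf Sharp threshold]\label{cor:sharp}
Fix $p>d\ge1$. Let $\omega_{\min}(\kappa)$ be the infimum of $\E\,\omega(S(\infty))$ for {\rm(GF)} from a random start, over all $n$ and all instances with condition number at most $\kappa$. Then
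\[
\omega_{\min}(\kappa)\ge1-\frac{\kappa}{\alpha_*}>0\quad\text{if }\kappa<\frac{2p}{d+1},\qquad\qquad
\omega_{\min}(\kappa)=0\quad\text{if }\kappa>\frac{2p}{d+1}.
\]
\end{corollary}

\subsection{The instances and their size}

Let $P=ZZ^\top/n$, and let $K$ be an orthogonal projector with $KZ=0$ and $K\notin\{0,I-P\}$. We use
\begin{equation}\label{eq:A}
A=P+xK,\qquad L=I-P-xK .
\end{equation}
The kernel of $L$ is the range of $Z$, and its other eigenvalues are $1/\kappa$ and $1$. Hence $A$ is an instance with condition number $\kappa$. Its objective satisfies
\begin{equation}\label{eq:Psi}
-\tfrac1n\ip{A}{SS^\top}=\Psi(S)-xd,\qquad \Psi:=x\,\EE-|M|^2,\qquad \EE(S):=\av{(I-K)S}^2 .
\end{equation}
Since $P\preceq I-K$, we have $|M|^2\le\EE$.

Call $T\in\St(p,d)^{\otimes m}$ \emph{rigid} if $H=0$ is the only symmetric $p\times p$ matrix with $T_jHT_j^\top=0$ for all $j$. A rigid $T$ has rank $p$, and $TB$ is feasible only for $B\in\Od(p)$.

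\begin{example}[\bf Batch instance]\label{ex:batch}
Fix a rigid $T\in\St(p,d)^{\otimes m}$ whose multiset of blocks is invariant under negation and satisfies
\begin{equation}\label{eq:mom}
\frac1m\sum_{j=1}^m(T_j)_{ab}(T_j)_{a'b'}=\frac{\delta_{aa'}\delta_{bb'}}p .
\end{equation}
Then $\sum_jT_j=0$ and $T^\top T=\frac{md}pI_p$. For $n$ a multiple of $m$, take in \eqref{eq:A}
\[
K=\blkdiag(K_0,\dots,K_0),\qquad K_0=\frac p{md}TT^\top .
\]
Each diagonal block corresponds to a \emph{batch} of $m$ nodes.

Such a $T$ always exists. Choose $U_1,U_2\in\St(p,d)$ with first rows $e_1^\top$ and $(e_1+e_2)^\top/\sqrt2$. List all products $U_1G$ and $U_2G$, where $G$ is a signed permutation matrix. The average of $G_{sb}G_{s'b'}$ is $\delta_{ss'}\delta_{bb'}/p$, which gives \eqref{eq:mom}. The first rows include all $e_a^\top$ and all $(e_a+e_b)^\top/\sqrt2$ with $a\neq b$, which gives rigidity.
\end{example}

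With a single batch, $L$ has the form used in \cite[Example 2.10]{L26}. For $d=1$, rigid antipodal frames also appear in \cite{Fr26}. The use of many batches is what lets us control a random start.

Theorem~\ref{thm:main} does not say how large $n$ must be in terms of $p$. For that we use a second instance.

\begin{example}[\bf Pair instance]\label{ex:pair}
For $n=2N\ge4$, take in \eqref{eq:A}
\[
K=I_N\otimes\frac12\begin{bmatrix}1&-1\\-1&1\end{bmatrix}\otimes I_d .
\]
Every two nodes share the correct measurement $I_d$ with weight $1/n$. The edges of a perfect matching also carry the wrong measurement $-I_d$ with weight $x/2$. This instance does not depend on $p$.
\end{example}

\begin{theorem}[\bf Linear size]\label{thm:pair}
Let $d\ge1$ and $\eps\in(0,1)$. There is $C=C(d,\eps)$ with the following property. If $p\ge\max\{160,2d+2\}$ and $\kappa\ge(1+\eps)\alpha_*$, then {\rm(GF)} on the pair instance converges from a random start to a spurious local minimizer with $Z^\top S=0$, with probability at least $1-C(p/n)^{1/4}$.
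\end{theorem}

\begin{theorem}[\bf Open sets of quadratic size]\label{thm:open}
Let $d,\eps,p,\kappa$ be as in Theorem~\ref{thm:pair}, and let $\delta\in(0,1)$. There is $C=C(d,\eps,\delta)$ such that for every even
\[
n\ge\frac{1100\,p^2}{\eps d^2}+Cp
\]
some instance with condition number $\kappa$ has the following property. For every symmetric $\widetilde A$ in a neighborhood of it, {\rm(GF)} converges from a random start to a non-optimal point with $\omega\le\delta$, with probability at least $1-\delta$.
\end{theorem}

\subsection{Tightness and open questions}

Proposition~\ref{prop:overlap} shows that $\alpha_*$ cannot be replaced by a smaller number in these theorems. The sizes have the right order for fixed $d,\eps,\delta$. Indeed, by \cite{BVB20} the landscape is benign for all $A$ if $p>nd$, and for almost all $A$ if $p(p+1)>nd(d+1)$. So failure requires $n\ge p/d$, and failure on an open set requires $n\ge p(p+1)/(d(d+1))$.

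\begin{table}[h]
\centering\small
\begin{tabular}{l|l|l|l}
\hline
Reference & Range & Condition number & Conclusion\\
\hline
\cite{EW24} & $d=1$ & $p$ & a spurious second-order point exists\\
\cite{M25} & $d=1$, $p=2$ & $\le 2+\eps$ & a spurious stable state exists\\
\cite{L26} & all $d$ & $\alpha_*$ & a spurious second-order point exists\\
Theorem~\ref{thm:main} & all $p>d$ & any $\kappa>\alpha_*$ & failure probability $1-e^{-\Omega(n)}$\\
\hline
\end{tabular}
\caption{Comparison with earlier counterexamples.}
\end{table}

For $d=1$, Theorem~\ref{thm:main} and \cite{EW24} show that $p$ is also the threshold for \emph{exact} recovery by (GF) from a random start. For $d\ge2$, Theorem~\ref{thm:main} and \cite{L26} place that threshold between $\alpha_G(p,d)$ and $\alpha_*$. We neither use nor settle the conjecture of \cite{L26}, and we leave the case $\kappa=\alpha_*$ open.

Our noise is structured, and the relaxation solves all our instances. The results therefore limit deterministic guarantees for local methods; they say nothing about Gaussian noise or computational hardness. Our examples also use repulsive couplings, and we do not know the threshold for nonnegative ones.

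\subsection{Applications}

\paragraph{Application 1: the Kuramoto model.}
For $d=1$ and $p=2$, (GF) is $\dot\theta_i=\sum_ja_{ij}\sin(\theta_j-\theta_i)$. The regular hexagon is a valid $T$, and it gives
\[
a_{ij}=\frac1n+\frac x3\cos\frac{\pi(i-j)}3\cdot\mathbf 1\{\lceil i/6\rceil=\lceil j/6\rceil\}.
\]
For $0<x<1/2$, this network synchronizes from almost every start \cite{EW24}. For $1/2<x<1$, synchrony is still the unique ground state up to rotation. Yet the order parameter tends to zero outside an exponentially small fraction of phase space.

\paragraph{Application 2: sparse measurement graphs.}
Let $G$ be the normalized adjacency matrix of a regular graph on $n$ vertices whose nontrivial eigenvalues are at most $\sqrt\varrho$ in absolute value. For large $n$, such graphs exist with degree depending only on $\varrho$ \cite{F08}. The matrix $\widetilde A=G^2\otimes I_d+xK$ is positive semidefinite, fixes $Z$, and lies within $\varrho$ of the batch instance. For $\varrho<1/\kappa$ its condition number is at most $(1+\varrho)/(\kappa^{-1}-\varrho)$. By Theorem~\ref{thm:main}(a), all three methods therefore fail on weighted graphs of bounded degree, at condition numbers arbitrarily close to $\alpha_*$.

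\paragraph{Application 3: the generalized Procrustes problem.}
The batch instance equals $DD^\top$ for
\[
D=\Big[\,n^{-1/2}Z,\ \sqrt{xp/(md)}\,\blkdiag(T,\dots,T)\Big].
\]
It is thus the cost matrix for aligning the point clouds $D_i$, the block rows of $D$. These clouds consist of a common template and a disturbance shared within each batch. Theorem~\ref{thm:main}(a) shows that such a disturbance defeats the randomly initialized power method, although the relaxation is tight.

\subsection{Roadmap of the proof}

\paragraph{One batch is easy.}
The first lemma collects standard facts.

\begin{lemma}\label{lem:conv}
For every symmetric $A$, {\rm(GF)} converges, and from a random start its limit is almost surely second-order critical. There is $\eta_0(p,d)\in(0,1]$ such that the same holds for {\rm(PG)} with $\eta\le\eta_0$, provided $0\preceq A\preceq I$ and $|(AS)_i|\le2\sqrt p$ for all $i$ and all feasible $S$. In that case all projected blocks have full rank.
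\end{lemma}

\begin{lemma}\label{lem:benign}
Let $T\in\St(p,d)^{\otimes m}$ have rank $p$, and let $K_0$ be the orthogonal projector onto its range. Every second-order critical point $X$ for the cost matrix $K_0$ satisfies $K_0X=X$.
\end{lemma}

\paragraph{Solved batches form a barrier.}
This is where the constant $2p/(d+1)$ enters.

\begin{lemma}\label{lem:barrier}
For the batch instance with $\kappa>\alpha_*$, put $\gamma=(x-\chi)/2$. There is $r_0>0$, independent of $n$, such that every feasible $S$ with $|M|\le r_0$ satisfies:
\begin{enumerate}
\item[(a)] $\Psi(S)\ge\gamma\,\EE(S)$;
\item[(b)] if $S$ is second-order critical, then $\EE(S)=0$, $M=0$, and $S$ is a local minimizer.
\end{enumerate}
\end{lemma}

\paragraph{A random start falls behind the barrier.}
This step uses very little about the algorithm.

\begin{definition}
A \emph{node-wise rule} is an iteration $S_i(t+1)=F(S_i(t),(AS(t))_i)$, where $F:\St(p,d)\times\RR^{d\times p}\to\St(p,d)$ is Borel. We require $F(X,sX)=X$ for $s>0$. We also require $F$ to be continuous and odd on an open set $U=-U$ that contains all these pairs $(X,sX)$. The rule \emph{solves one batch} if, when run on $xK_0$ from a random start, almost surely all inputs of $F$ lie in $U$ and $\EE\to0$.
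\end{definition}

\begin{proposition}\label{prop:trap}
Consider the batch instance with $\kappa>\alpha_*$, and either {\rm(GF)} or a node-wise rule that solves one batch. For every $r>0$ there are $\varrho,c,C>0$, independent of $n$, such that the following holds with probability at least $1-Ce^{-cn}$. If $\widetilde A$ is symmetric, $\|\widetilde A-A\|\le\varrho$, and the objective of $\widetilde A$ is nonincreasing along the run on $\widetilde A$, then $|M(t)|\le r$ for all $t$.
\end{proposition}

\paragraph{Pairs and open sets.}
In the pair instance, all configurations made of antipodal pairs have the same objective value, and some of them are unstable. There is no barrier, so we bound the distance that the flow travels. For Theorem~\ref{thm:open} we then make the limit rigid by weak batch terms. They are switched on one at a time, so that only a small fraction of the pairs is in transit at any moment.

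\section{Proof}

\subsection{Optimality conditions and supporting lemmas}

With $\Gamma=\BDG(ASS^\top)$, a point $S$ is second-order critical if and only if
\begin{equation}\label{eq:socp}
AS=\Gamma S,\qquad \ip{V}{(\Gamma-A)V}\ge0\quad\text{for all tangent }V .
\end{equation}
For $X,X'\in\St(p,d)$ and $\Delta=X-X'$, direct expansion gives
\begin{equation}\label{eq:id}
\sym(\Delta X^\top)=\tfrac12\Delta\Delta^\top=-\sym(\Delta X'^\top),\qquad |(\Pi_X-\Pi_{X'})Y|\le2|\Delta||Y| .
\end{equation}
If $A'\succeq0$ and $S'=\PP(A'S)$, then $\ip{S'-S}{A'S}\ge0$. Therefore
\begin{equation}\label{eq:mono}
\ip{S'}{A'S'}-\ip{S}{A'S}\ge\ip{S'-S}{A'(S'-S)}\ge0 .
\end{equation}

\begin{proof}[\bf Proof of Proposition~\ref{prop:overlap}]
We have $\Gamma-A=L-\Lambda$ with $\Lambda=\BDG(LSS^\top)$. As in \cite{L26}, test \eqref{eq:socp} with $V_i=\Pi_{S_i}Y$, and sum over an orthonormal basis of matrices $Y\in\RR^{d\times p}$. Since $\sum_YV_iV_i^\top=(p-d+\frac{d-1}2)I_d=p\chi I_d$,
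\[
\sum_Y\ip{V}{\Lambda V}=p\chi\ip{S}{LS}\ge p\chi\,\lambda_{d+1}(L)\,nd\,(1-\omega).
\]
The operator $\bar\Pi=n^{-1}\sum_i\Pi_{S_i}$ acts on a space of dimension $pd$ and has trace $pd\chi$. So $\Tr\bar\Pi^2\ge pd\chi^2$, and
\[
\sum_Y\ip{V}{LV}\le\lambda_{\max}(L)\,n(\Tr\bar\Pi-\Tr\bar\Pi^2)\le\lambda_{\max}(L)\,npd\chi\mu .
\]
Comparing the two bounds gives $1-\omega\le\kappa\mu$.
\end{proof}

\begin{proof}[\bf Proof of Lemma~\ref{lem:conv}]
We use three published results.
\begin{itemize}
\item The gradient flow of an analytic function on a compact analytic Riemannian manifold converges \cite{Lo84}.
\item A sequence for a polynomial objective on a compact algebraic manifold converges to a critical point if each step $\Delta$ lowers the objective by at least $c|\Delta|^2$ and leaves a Riemannian gradient of norm at most $C|\Delta|$ \cite[Theorem 2.9]{ABS13}.
\item Let a smooth self-map of a manifold have an everywhere invertible differential. Then only a null set of orbits converges to fixed points at which the differential has an eigenvalue of modulus greater than one \cite[Theorem 2]{LPP19}.
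\end{itemize}
For (GF), apply the third result to the time-one map. At a critical point its differential is the exponential of $\Pi(A-\Gamma)\Pi$, where $\Pi=\Pi_S$.

For (PG), write $S'=\Phi(S)$ and $\Delta=S'-S$. Inequality \eqref{eq:mono} with $A'=I+\eta A$ gives the required decrease. From $\Pi_{S'}(A'S)=0$ we get $\eta\Pi_{S'}(AS')=\Pi_{S'}(A'\Delta)$, which bounds the gradient. So the iterates converge.

The map $\PP$ is smooth near $\St(p,d)$, with differential $\Pi_X$ at $X$. The bounds on $A$ thus give, for small $\eta$, full rank and $|D\Phi[V]-V|\le C(p,d)\eta|V|$ for tangent $V$. Hence $D\Phi$ is invertible. At a fixed point, differentiate $A'S=H\Phi(S)$, where $H$ is block diagonal and symmetric, and project onto the tangent space. This gives
\[
D\Phi=(\Pi(I+\eta\Gamma)\Pi)^{-1}\,\Pi(I+\eta A)\Pi ,\qquad I+\eta\Gamma\succ0 .
\]
It has an eigenvalue greater than one whenever the inequality in \eqref{eq:socp} fails.
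\end{proof}

\begin{proof}[\bf Proof of Lemma~\ref{lem:benign}]
Since $p>d$, there is a unit vector $z$ with $X_jz=0$. Test \eqref{eq:socp} with $V_j=yz^\top$ and all other blocks zero. This gives $\Gamma_{jj}\succeq(K_0)_{jj}=T_j(T^\top T)^{-1}T_j^\top\succ0$. So $\Gamma\succ0$.

We claim that $\Gamma\succeq K_0$. If $Xz=0$ for some $z\ne0$, then $yz^\top$ is tangent for every $y\in\RR^{md}$, and the claim follows from \eqref{eq:socp}. Otherwise the matrix $\Gamma^{-1/2}K_0\Gamma^{-1/2}$, which has rank $p$, fixes the $p$ independent columns of $\Gamma^{1/2}X$. It is then an orthogonal projector, and the claim follows again. Consequently
\[
\ip{X}{K_0X}=\Tr\Gamma=\ip{T}{\Gamma T}\ge\ip{T}{K_0T}=md=|X|^2 ,
\]
which forces $K_0X=X$.
\end{proof}

\subsection{The energy barrier}

Implicit constants in this subsection depend only on $T$.

\begin{proof}[\bf Proof of Lemma~\ref{lem:barrier}]
{\bf Step 1: the mean of one batch.}
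Let $X\in\St(p,d)^{\otimes m}$ have mean $M_X$. Write
\[
X=TB+R,\qquad B=\frac p{md}T^\top X,\qquad R=(I-K_0)X,\qquad \EE_X=\av{R}^2\le d .
\]
The constraints give $T_j(BB^\top-I)T_j^\top=R_jR_j^\top-2\sym(X_jR_j^\top)=O(\sqrt{\EE_X})$. By rigidity, $|BB^\top-I|=O(\sqrt{\EE_X})$. An orthogonal polar factor $Q$ of $B$ then satisfies $|B-Q|=O(\sqrt{\EE_X})$, so
\[
\Delta:=X-TQ=T(B-Q)+R=O(\sqrt{\EE_X}).
\]
Put $\Pi_j=\Pi_{T_jQ}$. The blocks $T_jQ$ also satisfy \eqref{eq:mom}. By \eqref{eq:mom}, the averages of $YT_j^\top T_j$ and $T_jY^\top T_j$ are $\frac dpY$ and $\frac1pY$. Hence
\begin{equation}\label{eq:iso}
\frac1m\sum_j\Pi_j=\Big(1-\frac{d+1}{2p}\Big)\mathrm{Id}=\chi\,\mathrm{Id}.
\end{equation}
By \eqref{eq:id}, $\Delta_j=\Pi_j\Delta_j+O(\EE_X)$. Negating $T_j$ leaves $\Pi_j$ unchanged, so $\sum_j\Pi_j(T_j(B-Q))=0$. For $|Y|=1$ we obtain
\[
\ip{Y}{M_X}=\frac1m\sum_j\ip{Y}{\Delta_j}=\frac1m\sum_j\ip{\Pi_jY}{R_j}+O(\EE_X).
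\]
The Cauchy--Schwarz inequality and \eqref{eq:iso} give $|M_X|\le\sqrt{\chi\EE_X}+C\EE_X$.

\smallskip\noindent{\bf Step 2: part (a).}
Averaging over the batches gives $|M|\le\sqrt{\chi\EE}+C\EE$. Define $y_0>0$ by $(\sqrt\chi+Cy_0)^2=x-\gamma$, and let $r_0\le y_0\sqrt{x-\gamma}$. Then $|M|^2\le(x-\gamma)\EE$. For $\sqrt\EE\le y_0$ this follows from the bound on $|M|$ just proved, and for $\sqrt\EE>y_0$ it follows from $|M|\le r_0$. This proves (a).

\smallskip\noindent{\bf Step 3: part (b).}
Let $X$ be a batch of a second-order critical point. Using tangent vectors supported on this batch, and $P\succeq0$, we get
\[
M+x(K_0X)_j=\Gamma_{jj}X_j,\qquad \ip{V}{(\Gamma-xK_0)V}\ge0,
\]
where $\Gamma_{jj}=\sym((M+x(K_0X)_j)X_j^\top)$. These conditions on $(X,M)$ are closed and do not involve $n$. For $M=0$ they imply $\EE_X=0$, by Lemma~\ref{lem:benign}. By compactness, for any $\zeta>0$ we may decrease $r_0$ so that $r_0\le\zeta$ and $\EE_X\le\zeta^2$ for every batch.

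Since $K_0X=X-R$, the first condition says $\Pi_{X_j}(M-xR_j)=0$. Pair this with $\Delta_j$ and average over $j$. Using \eqref{eq:id} and $\ip{R}{\Delta}=|R|^2$, we find
\[
x\EE_X-\ip{M}{M_X}=O(\zeta\EE_X).
\]
Averaging over the batches gives $\Psi=O(\zeta\EE)$. For small $\zeta$, part (a) forces $\EE=0$, and hence $M=0$ and $\Psi=0$. Part (a) also gives $\Psi\ge0$ near $S$, so $S$ is a local minimizer.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

\begin{proof}[\bf Proof of Proposition~\ref{prop:trap}]
Call an event \emph{likely} if it has probability at least $1-Ce^{-cn}$, with constants independent of $n$. Let $\bar S(t)$ be the run on $xK$ from the same start, and put $\bar M=M(\bar S)$.

The batches of $\bar S$ are independent and identically distributed. By oddness, $\E\bar M(t)=0$. Also $\E\,\EE(\bar S(t))$ does not depend on $n$ and tends to zero. For (GF) this follows from Lemmas~\ref{lem:conv} and~\ref{lem:benign}; for a rule it follows from the hypothesis. Note that $|B|^2\le p$ for every batch, so every block of $KS$ has norm at most $\sqrt p$.

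\smallskip\noindent{\bf Step 1: bounded times.}
We claim that for all $t_0,\zeta>0$ there is $\varrho>0$ such that the following event is likely:
\begin{equation}\label{eq:close}
|\bar M(t)|\le\zeta\ \text{ and }\ \av{S(t)-\bar S(t)}\le\zeta\qquad\text{for all }t\le t_0\text{ and all }\|\widetilde A-A\|\le\varrho .
\end{equation}
The first bound follows from Hoeffding's inequality. In continuous time we apply it on a finite grid, since $\bar M$ is $\sqrt p$-Lipschitz. For the second bound we use
\begin{equation}\label{eq:input}
\av{\widetilde AS-xK\bar S}=\av{(\widetilde A-A)S+A(S-\bar S)+Z\bar M}\le\varrho\sqrt d+\av{S-\bar S}+|\bar M| .
\end{equation}
For (GF), \eqref{eq:id} and \eqref{eq:input} give
\[
\tfrac{\mathrm d}{\mathrm dt}\av{S-\bar S}\le(1+2\sqrt p)\av{S-\bar S}+\varrho\sqrt d+|\bar M| .
\]
Gr\"onwall's inequality, with the first bound at a smaller tolerance, proves the claim.

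For a rule we use induction on $t$, for all tolerances at once. Choose a compact $U'\subset U$ that contains all time-$t$ inputs of a given batch of $\bar S$ with probability at least $1-\zeta^2/(32d)$. By Hoeffding's inequality, it is likely that at most a fraction $\zeta^2/(16d)$ of the batches violate this. There is $\zeta'>0$ such that moving an input in $U'$ by at most $\zeta'$ moves the output by at most $\zeta/2$. Apply \eqref{eq:input} and the induction hypothesis with a small enough tolerance and a small enough $\varrho$. By Markov's inequality, at most a fraction $\zeta^2/(16d)$ of the inputs then move by more than $\zeta'$. Two points of $\St(p,d)$ have squared distance at most $4d$, so
\[
\av{S(t+1)-\bar S(t+1)}^2\le\frac{\zeta^2}4+4d\cdot\frac{\zeta^2}{8d}<\zeta^2 .
\]

\smallskip\noindent{\bf Step 2: all later times.}
We may assume $r\le r_0$. If $\EE(S)\le\theta^2$ and $\varrho\le\theta$, then $\av{\widetilde AS-xS}\le(2+\sqrt d)\theta$. A rule is continuous near the compact set $\{(X,xX)\}$, on which it returns $X$. By Markov's inequality we can therefore fix $\theta\in(0,r/2]$ so that one step from any such $S$ has $\av{\cdot}$-length at most $r/2$. For (GF), take $\theta=r/2$.

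Choose $t_0$ with $\E\,\EE(\bar S(t_0))\le\gamma\theta^2/16$. The functions $\sqrt\EE$ and $|M|$ are $1$-Lipschitz for $\av{\cdot}$. By Hoeffding's inequality and \eqref{eq:close}, for small $\varrho$ it is likely that
\[
|M(t)|\le r\quad(t\le t_0),\qquad \EE(S(t_0))\le\gamma\theta^2/2 .
\]
After division by $n$, the objectives of $A$ and $\widetilde A$ differ by at most $\varrho d$. Take $\varrho\le\min\{\theta,\gamma\theta^2/(4d)\}$. Monotonicity then gives $\Psi(S(t))\le\gamma\theta^2$ for all $t\ge t_0$.

At any such time, Lemma~\ref{lem:barrier}(a) shows that $|M|\le r$ implies $\EE\le\theta^2$, and hence $|M|\le r/2$. So neither the flow nor a step of the rule can leave the set $\{|M|\le r\}$.
\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{thm:main}]
Both (PG) and (GPM) are node-wise rules, with $U$ the set where the projected block has full rank. By \eqref{eq:mono}, (GPM) is monotone if $\widetilde A\succeq0$, and (PG) is monotone if $\eta,\varrho\le1$. The matrices $xK_0$ and $A$ satisfy the hypotheses of Lemma~\ref{lem:conv}. With Lemma~\ref{lem:benign}, this shows that (PG) solves one batch.

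For (GPM) we argue directly. Let $B_t=\frac p{md}T^\top X(t)$. The function $\det B_0$ is analytic on the connected manifold $\St(p,d)^{\otimes m}$ and equals one at $T$. So it is almost surely nonzero. If $B_t$ is invertible, then all $T_jB_t$ have full rank, and
\[
B_{t+1}=HB_t,\qquad H=\widehat T^\top G^{-1/2}\widehat T,\qquad G=\blkdiag(T_jB_tB_t^\top T_j^\top)_{j\le m}\succ0 ,
\]
where $\widehat T=\sqrt{p/(md)}\,T$ has orthonormal columns. For a unit vector $z$, Jensen's inequality gives $\log(z^\top Hz)\ge-\frac12(\widehat Tz)^\top(\log G)\widehat Tz$. Sum this over an orthonormal eigenbasis of $H$. The diagonal blocks of $\widehat T\widehat T^\top$ equal $\frac p{md}I_d$, and $\Tr G=|TB_t|^2$. Therefore
\[
\log\det H\ge-\frac p{2md}\Tr\log G\ge\frac p{2md}(md-\Tr G)=\frac p{2d}\,\EE(X(t)).
\]
Thus $B_{t+1}$ is invertible. Also $(\det B_t)^2\le1$, because $|B_t|^2\le p$. Summing over $t$ gives $\sum_t\EE(X(t))<\infty$, so (GPM) solves one batch.

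Part (a) now follows from Proposition~\ref{prop:trap} with $r=\sqrt\delta$. For part (b), take $r=r_0$ and apply Lemmas~\ref{lem:conv} and~\ref{lem:barrier}(b).
\end{proof}

\subsection{Proof of Theorem~\ref{thm:pair}}\label{ss:pair}

We assume the hypotheses of the theorem, so $x\ge3/4$. Put $\mu_j=(1-\eps/j)\mu$, and note that $1/\kappa\le\mu_2$. Write the two blocks of pair $i$ as $S_i^\pm=u_i\pm v_i$. The constraints become
\[
u_iu_i^\top+v_iv_i^\top=I_d,\qquad \sym(u_iv_i^\top)=0 .
\]
Here $M$ is the mean of the $u_i$, and $\EE=\av{u}^2$. For $d=1$, antipodal pairs and the potential $\av u^2$ were used in the local analysis of \cite{OSV22}, whose cost matrices have the same block form as ours.

Put $h_i=M-xu_i$ and $\Pi_i^\pm=\Pi_{S_i^\pm}$. Since $(AS)_i^\pm=h_i+xS_i^\pm$, the flow is $\dot S_i^\pm=\Pi_i^\pm h_i$. Equivalently,
\begin{align}
\dot u_i&=h_i-\sym(h_iu_i^\top)u_i-\sym(h_iv_i^\top)v_i=-x(I-u_iu_i^\top)u_i+\tfrac12(\Pi_i^++\Pi_i^-)M,\label{eq:u}\\
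\dot v_i&=-\sym(h_iu_i^\top)v_i-\sym(h_iv_i^\top)u_i .\label{eq:v}
\end{align}
For a list $v$ of $N$ blocks define
\[
s(v)^2=\min_{|Y|=1}\frac1N\sum_i|\sym(Yv_i^\top)|^2 .
\]
The function $s$ is $1$-Lipschitz for $\av\cdot$. The operator $\mathcal N_iY=\sym(Yv_i^\top)v_i$ is self-adjoint, satisfies $0\preceq\mathcal N_i\preceq\mathrm{Id}$, and annihilates $u_i$. Hence
\[
|M|^2=\frac1N\sum_i\ip{M-\mathcal N_iM}{u_i}\le\sqrt{1-s(v)^2}\,|M|\av u .
\]
It follows that
\begin{equation}\label{eq:coer}
\Psi\ge(s(v)^2-\kappa^{-1})\av u^2\ge\frac{\eps\mu}4\av u^2\qquad\text{whenever }s(v)^2\ge\mu_4 .
\end{equation}

\begin{lemma}\label{lem:haar}
There are $c,C>0$, depending only on $d$ and $\eps$, such that a list $W$ of $N\ge Cp$ independent Haar blocks satisfies $s(W)^2\ge\mu_{16}$ with probability at least $1-Ce^{-cN}$.
\end{lemma}

\begin{proof}
Let $(H_l)$ be an orthonormal basis of the symmetric $d\times d$ matrices. Then $|\sym(YW_i^\top)|^2=\sum_l\ip{Y}{H_lW_i}^2$. Its mean is $\mu|Y|^2$, by the computation in \eqref{eq:iso}. The rows of $W_i$ are uniform on the sphere, so $\sqrt p\,H_lW_i\in\RR^{pd}$ has sub-Gaussian norm bounded in terms of $d$. For $N\ge Cp$ independent copies of such a vector, the empirical second moment matrix is within $\eps/(16d)$ of its mean in operator norm, with probability at least $1-2e^{-cN}$ \cite[Theorem 5.39 and Remark 5.40]{V12}. Summing over $l$ and dividing by $p$ gives an error of at most $\eps\mu/16$.
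\end{proof}

\begin{lemma}[\bf Slow phase]\label{lem:slow}
Suppose that at some time $s(v)^2\ge\mu_8$ and $\max_i|u_i|\le\rho$, where $0<\rho\le\eps\sqrt\mu/60$. Then the flow converges to a local minimizer with $u=0$, and $v$ moves by at most $\rho$ in $\av\cdot$.
\end{lemma}

\begin{proof}
Work on the maximal interval on which $s(v)^2\ge\mu_4$ and $\max_i|u_i|\le3\rho$. By \eqref{eq:coer},
\[
\av h^2=x\Psi+\kappa^{-1}|M|^2\le\frac5\eps\Psi,\qquad\text{and hence}\qquad \Psi\ge\frac{\eps\sqrt\mu}5\av h\av u .
\]
The first form of \eqref{eq:u} and $9\rho^2\le\eps\sqrt\mu/10$ give
\begin{equation}\label{eq:decay}
\tfrac12\tfrac{\mathrm d}{\mathrm dt}\av u^2=-\Psi-\frac1N\sum_i\ip{h_i}{u_iu_i^\top u_i}\le-\Psi+9\rho^2\av h\av u\le-\tfrac12\Psi .
\end{equation}
Thus $\av u$ decays exponentially and $\int\av h\,\mathrm dt\le10\rho/(\eps\sqrt\mu)$. By \eqref{eq:v}, $\av{\dot v}\le6\rho\av h$. So $v$ travels at most
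\[
\frac{60\rho^2}{\eps\sqrt\mu}\le\rho<\sqrt{\mu_8}-\sqrt{\mu_4}.
\]
Since $|M|\le\av u\le\rho$, the second form of \eqref{eq:u} gives $\frac{\mathrm d}{\mathrm dt}|u_i|\le-|u_i|/2+\rho$. Hence $|u_i|\le2\rho$. Neither condition defining the interval becomes tight, so the interval is unbounded. The limit has $u=0$ and $s(v)^2>\mu_4$. It is a local minimizer by \eqref{eq:coer}.
\end{proof}

Let $W_i=\PP(v_i(0))$. By right invariance, the $W_i$ are independent and Haar distributed. The next proposition implies Theorem~\ref{thm:pair}.

\begin{proposition}\label{prop:fast}
Let $0<\theta\le\eps/700$. With probability at least $1-C(d,\eps,\theta)(p/n)^{1/4}$, the flow converges to a local minimizer with $u=0$ and $\av{v-W}\le25\theta\sqrt\mu$.
\end{proposition}

\begin{proof}
Constants may depend on $d,\eps,\theta$. We may assume that $n/p$ exceeds any given constant.

\smallskip\noindent{\bf Step 1: the start.}
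Let $\sigma_i=\sigma_{\min}(v_i(0))$ and $\tau\le1/48$. If $\sigma_i\le\tau$, then some $y$ in a fixed $\tau$-net of the unit sphere of $\RR^d$ has $|y^\top(S_i^+-S_i^-)|\le4\tau$. For fixed $y$, this asks two independent uniform unit vectors in $\RR^p$ to lie within distance $4\tau$. Hence
\begin{equation}\label{eq:small}
\Pr(\sigma_i\le\tau)\le(3/\tau)^d(4\tau)^{p-1}\le(48\tau)^{p/2}.
\end{equation}
In particular $\E\sigma_i^{-4}\le C$. Put $\sigma=n^{-4/p}/48$. With probability at least $1-1/n$, all $\sigma_i\ge\sigma$. Define
\[
\beta=\frac{\theta\sigma^2}{\sqrt p},\qquad b(t)=\min\{1,2\sigma^{-2}e^{-t/2}\},\qquad t_1=2\log\frac{\sqrt p}{4\theta\sigma^4},
\]
so that $b(t_1)=8\beta$.

\smallskip\noindent{\bf Step 2: the pairs separate.}
Suppose that all $\sigma_i\ge\sigma$, and work on an interval $[0,t]\subset[0,t_1]$ on which $|M|\le\beta$. By \eqref{eq:u}, the function $w=\|u_i\|$ satisfies $\dot w\le-\frac34w(1-w)+\beta$ almost everywhere. So $\dot w\le-\frac12w(1-w)$ while $8\beta\le w\le1-8\beta$. Since $w(0)\le1-\sigma^2/2<1-8\beta$, we obtain $\|u_i\|\le b$ on this interval.

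Let $\bar S=\bar u\pm\bar v$ solve \eqref{eq:u}--\eqref{eq:v} from the same start, with $h_i$ replaced by $\bar h_i=-x\bar u_i$. The same argument, with no forcing, gives
\[
\|\bar u_i(t)\|\le\min\{1,2\sigma_i^{-2}e^{-t/2}\}\qquad\text{for all }t .
\]
The equation $\dot{\bar v}_i=x(I-\bar v_i\bar v_i^\top)\bar v_i$ changes only singular values. So $\bar v_i=(I-\bar u_i\bar u_i^\top)^{1/2}W_i$, and $|\bar v_i-W_i|\le|\bar u_i|$.

Let $\bar M$ be the mean of the $\bar u_i$, and put $J=\int_0^\infty(|\bar M|+|\dot{\bar M}|)\,\mathrm dt$. The paths $\bar u_i$ are independent and symmetrically distributed, and $|\dot{\bar u}_i|\le|\bar u_i|$. Therefore
\begin{equation}\label{eq:J}
\sup_t|\bar M(t)|\le J,\qquad \E J\le\frac2{\sqrt N}\int_0^\infty(\E|\bar u_1(t)|^2)^{1/2}\,\mathrm dt\le\frac C{\sqrt n}.
\end{equation}

\smallskip\noindent{\bf Step 3: comparison.}
Put $\Delta=S-\bar S$. At each node, $\dot S=h-HS$ and $\dot{\bar S}=\bar h-\bar H\bar S$, where
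\[
H=\sym(MS^\top)-xuu^\top,\qquad \bar H=-x\bar u\bar u^\top .
\]
By \eqref{eq:id}, at each node
\[
\ip{\Delta}{\dot\Delta}=\ip{\Delta}{h-\bar h}-\tfrac12\ip{H+\bar H}{\Delta\Delta^\top}.
\]
The first term averages to $\ip{M-\bar M}{M}-x\av{u-\bar u}^2\le\kappa^{-1}\av\Delta^2+|\bar M|\av\Delta$. On the interval of Step 2, we conclude that
\[
\tfrac{\mathrm d}{\mathrm dt}\av\Delta\le(\kappa^{-1}+\beta+b^2)\av\Delta+|\bar M| .
\]
We have $\exp\int_0^\infty b^2=4e\sigma^{-4}$. Also $\kappa^{-1}+\beta\le\min\{1/2,C/\sqrt p\}$, which gives $e^{(\kappa^{-1}+\beta)t_1}\le C\sigma^{-4}$. Gr\"onwall's inequality yields
\[
\av\Delta\le C\sigma^{-8}J,\qquad |M|\le|\bar M|+\av\Delta\le C\sigma^{-8}J .
\]
Suppose that $J\le c\sigma^{10}/\sqrt p$ for a small $c$. Then both bounds are at most $\beta/2$, and so they hold on all of $[0,t_1]$. By \eqref{eq:J} and Markov's inequality, the condition on $J$ fails with probability at most
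\[
Cn^{40/p}\sqrt{p/n}\le C(p/n)^{1/4},
\]
where we used $160\le p\le n$.

\smallskip\noindent{\bf Step 4: conclusion.}
At time $t_1$ we have $\max_i|u_i|\le\rho:=8\sqrt d\beta$ and $\av{v-W}\le9\sqrt d\beta$. Here $\sqrt d\beta\le\theta\sqrt{2\mu}$. Our bound on $\theta$ gives $\rho\le\eps\sqrt\mu/60$ and $9\sqrt d\beta\le\sqrt{\mu_{16}}-\sqrt{\mu_8}$. On the event of Lemma~\ref{lem:haar}, Lemma~\ref{lem:slow} therefore applies. The limit satisfies $\av{v-W}\le17\sqrt d\beta\le25\theta\sqrt\mu$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:open}}

We keep the notation of Section~\ref{ss:pair}.

\smallskip\noindent{\bf Step 1: the instance.}
Split the $N=n/2$ pairs into $k=\lceil16/\eps\rceil$ groups of nearly equal sizes $N_g$. Then $N/(2k)\le N_g\le\eps N/8$ and $N_g\ge16p^2/d^2$. Write $v^g$ for the blocks $v_i$ in group $g$. Since $s(v)^2\ge\sum_g(N_g/N)s(v^g)^2$,
\begin{equation}\label{eq:allbutone}
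s(v^g)^2\ge\mu_8\text{ for all but one }g\quad\Longrightarrow\quad s(v)^2\ge\mu_4 .
\end{equation}

A rigid list with at most $16p^2/d^2$ blocks exists. For $d=1$, use the vectors $e_a$ and $(e_a+e_b)/\sqrt2$ with $a<b$. For $d\ge2$, split the $p$ coordinates into at most $4p/d$ sets of size at most $d/2$, and cover each union of two sets by $d$ coordinate vectors. Rigidity is the nonvanishing of an analytic function on a connected manifold, so $N_g$ Haar blocks are almost surely rigid. By Lemma~\ref{lem:haar}, for large $C$ we can fix rigid lists $T^g\in\St(p,d)^{\otimes N_g}$ with $s(T^g)^2\ge\mu_{16}$.

Let $K_g$ project onto the range of $T^g$, and put $R^g=(I-K_g)v^g$. If $u=0$ and $R^g=0$, then $v^g\in T^g\Od(p)$, and so $s(v^g)^2\ge\mu_{16}$. By compactness, $s(v^g)^2$ exceeds $\mu_8$ by a fixed margin whenever $u$ and $R^g$ are small.

Let $Q_g$ be the orthogonal projector that sends $S$ to the matrix with blocks $\pm R^g_i$ in group $g$ and zero blocks elsewhere. With $A$ the pair instance, define
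\[
A^\lambda=A-\sum_g\lambda_gQ_g,\qquad 0\le\lambda_g\le x .
\]
This lowers some, but not all, of the eigenvalues $x$ of $A$ to $x-\lambda_g$. So $A^\lambda$ is an instance with condition number $\kappa$.

The new terms in \eqref{eq:u} and \eqref{eq:v} are, respectively,
\[
-\tfrac12\lambda_g(\Pi_i^+-\Pi_i^-)R_i^g\qquad\text{and}\qquad-\tfrac12\lambda_g(\Pi_i^++\Pi_i^-)R_i^g .
\]
The first is $O(\lambda_g|u_i|)$ by \eqref{eq:id}, and the second cannot increase $|R^g|^2$. Combine this with \eqref{eq:v}, \eqref{eq:coer} and \eqref{eq:decay}. We obtain $\lambda_0\in(0,x]$ and $c',C'>0$, which may depend on $n$, with the following property. If all $\lambda_g\le\lambda_0$, $s(v)^2\ge\mu_4$, and $u$ is small, then
\begin{equation}\label{eq:three}
\tfrac{\mathrm d}{\mathrm dt}\av u^2\le-c'\av u^2,\qquad
\tfrac{\mathrm d}{\mathrm dt}|R^g|^2\le C'\av u^2,\qquad
|\dot v^g|\le C'\av u^2\ \text{ if }\lambda_g=0 .
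\end{equation}

\smallskip\noindent{\bf Step 2: one group at a time.}
Define
\[
\mathcal G_l=\{u=0,\ R^g=0\text{ for }g\le l,\ s(v^g)^2>\mu_8\text{ for }g>l\}.
\]
We choose $\lambda_1,\dots,\lambda_l\in(0,\lambda_0]$ inductively, with the remaining $\lambda_g$ equal to zero, so that the flow converges to a point of $\mathcal G_l$ with probability greater than $1-\delta$.

For $l=0$, apply Proposition~\ref{prop:fast} with $\theta=\theta(\eps)$ so small that $25\theta\sqrt{2k}<\eps/32$. Then $\av{v^g-W^g}<\sqrt{\mu_{16}}-\sqrt{\mu_8}$ in the limit, for every $g$. Apply Lemma~\ref{lem:haar} to each group. The total failure probability is less than $\delta$ once $n\ge C(d,\eps,\delta)p$.

For the induction step, fix a start whose trajectory converges to $S^*\in\mathcal G_l$. By continuous dependence, the new trajectory enters any prescribed neighborhood of $S^*$ for all sufficiently small $\lambda_{l+1}$. From then on, \eqref{eq:allbutone} and \eqref{eq:three} apply as long as $s(v^g)^2\ge\mu_8$ for all $g\ne l+1$. During that time $u$ decays exponentially, and $\int\av u^2\,\mathrm dt$ is as small as we wish. Hence $R^g$ stays small for $g\le l$, and $v^g$ stays close to its value at $S^*$ for $g>l+1$. If the neighborhood is small enough, the conditions on $s(v^g)$ thus hold forever, with a margin. The new limit has $u=0$ and $s(v^g)^2>\mu_8$ for $g>l+1$.

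By Fatou's lemma, this outcome has probability greater than $1-\delta$ for some fixed $\lambda_{l+1}>0$. By Lemma~\ref{lem:conv}, the limit is almost surely second-order critical. It is then also second-order critical on the submanifold $\{u=0\}$, where the objective is $2\sum_g\lambda_g|R^g|^2$ plus a constant. Lemma~\ref{lem:benign} gives $R^g=0$ for $g\le l+1$, which completes the induction.

\smallskip\noindent{\bf Step 3: openness.}
The set $\mathcal G_k$ is compact. Up to scaling and an additive constant, the objective of $A^\lambda$ is
\[
\Psi^\lambda=\Psi+\frac2n\sum_g\lambda_g|R^g|^2 .
\]
It vanishes on $\mathcal G_k$. By \eqref{eq:coer}, it is positive at all other nearby points. Take a small closed neighborhood $\mathcal V$ of $\mathcal G_k$ on which $\omega\le\delta$. Then $\Psi^\lambda\ge b_0$ on its boundary, for some $b_0>0$.

At a large fixed time, with probability greater than $1-\delta$, the flow lies in a fixed compact subset of the interior of $\mathcal V$ on which $\Psi^\lambda\le b_0/3$. The flow up to that time and the objective depend continuously on the cost matrix, uniformly in the start. So for all $\widetilde A$ near $A^\lambda$, the same starts lead to points of $\mathcal V$ whose objective value is below its minimum on the boundary. These trajectories never leave $\mathcal V$. Finally, by compactness, all global minimizers for $\widetilde A$ have $\omega>\delta$ when $\widetilde A$ is close enough to $A^\lambda$. The limits are therefore not optimal. \qed

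\begin{thebibliography}{99}\small

\bibitem{ABS13} H. Attouch, J. Bolte and B. F. Svaiter. Convergence of descent methods for semi-algebraic and tame problems. \emph{Math. Program.} 137, 2013.

\bibitem{BVB20} N. Boumal, V. Voroninski and A. S. Bandeira. Deterministic guarantees for Burer--Monteiro factorizations of smooth semidefinite programs. \emph{Comm. Pure Appl. Math.} 73, 2020.

\bibitem{BM03} S. Burer and R. D. C. Monteiro. A nonlinear programming algorithm for solving semidefinite programs via low-rank factorization. \emph{Math. Program.} 95, 2003.

\bibitem{F08} J. Friedman. A proof of Alon's second eigenvalue conjecture and related problems. \emph{Mem. Amer. Math. Soc.} 195, 2008.

\bibitem{LPP19} J. D. Lee, I. Panageas, G. Piliouras, M. Simchowitz, M. I. Jordan and B. Recht. First-order methods almost always avoid strict saddle points. \emph{Math. Program.} 176, 2019.

\bibitem{L25} S. Ling. Local geometry determines global landscape in low-rank factorization for synchronization. arXiv:2311.18670.

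\bibitem{L26} S. Ling. Improved global landscape guarantees for low-rank factorization in synchronization. arXiv:2601.20292.

\bibitem{Lo84} S. {\L}ojasiewicz. Sur les trajectoires du gradient d'une fonction analytique. \emph{Seminari di Geometria 1982--1983}, Bologna, 1984.

\bibitem{M25} A. D. McRae. Benign landscapes for synchronization on spheres via normalized Laplacian matrices. arXiv:2503.18801.

\bibitem{OSV22} L. O'Carroll, V. Srinivas and A. Vijayaraghavan. The Burer--Monteiro SDP method can fail even above the Barvinok--Pataki bound. arXiv:2211.12389.

\bibitem{EW24} F. Rakoto Endor and I. Waldspurger. Benign landscape for Burer--Monteiro factorizations of MaxCut-type semidefinite programs. arXiv:2411.03103.

\bibitem{V12} R. Vershynin. Introduction to the non-asymptotic analysis of random matrices. In \emph{Compressed Sensing}, Cambridge University Press, 2012.

\bibitem{WW20} I. Waldspurger and A. Waters. Rank optimality for the Burer--Monteiro factorization. \emph{SIAM J. Optim.} 30, 2020.

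\bibitem{WSG06} D. A. Wiley, S. H. Strogatz and M. Girvan. The size of the sync basin. \emph{Chaos} 16, 2006.

\bibitem{ZC26} W. Zhang and C. Cui. Global convergence of the randomly initialized generalized power method for O(3) synchronization under GOE noise. arXiv:2612.42054.

\bibitem{Fr26} Sharp curvature guarantees and a cost-rank threshold for positive semidefinite optimization over products of spheres. Preprint, arXiv:2612.34824.

\end{thebibliography}
\end{document}
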